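# Unexpected Subsequence Patterns Become Unavoidable at Length $N^{5/9+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal pattern is called *unexpected* if its actual number of occurrences exceeds its expected number by a factor $T$. We determine the pattern length at which every string of $N$ events contains an unexpected pattern. The patterns are chains of the *before* operator with no window, that is, subsequences. Expectations are computed for independent events over a fixed finite alphabet. For every fixed $T\ge 3/2$ the critical length is $N^{5/9}$, up to powers of $\ln N$. We also show that, slightly beyond this length, the ratio that is unavoidable at length $m$ has logarithm $m^{9/4}N^{-5/4}$, up to constants and powers of $\ln(3N/m)$. As a consequence, the most frequent subsequence of any long string occurs exponentially more often than averaging guarantees.

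## 1 Introduction

Berger and Tuzhilin [2] proposed to search event sequences for patterns whose actual count is large compared with their expected count. They observed that this ratio can always be maintained or raised by lengthening the pattern, so they let the user set a length limit. They also named Ramsey theory as a direction for further work.

These two remarks lead to one question. *From what length on does every string contain an unexpected pattern?* Beyond that length, the existence of such a pattern says nothing about the data.

We answer this question for the *before* operator without a window and for independent events. In alternating strings and in random strings, unexpected patterns already arise at lengths of order $\sqrt N$, which suggests that $\sqrt N$ is the answer. We show that the correct exponent is $5/9$ for every fixed threshold $T\ge3/2$. This range contains all the numerical thresholds used in [2].

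Section 2 reviews earlier work and Section 3 states the results. Section 4 shows that unexpected patterns cannot be avoided above the critical length. Section 5 constructs strings that avoid them below it.

## 2 Characterization of Questions about Pattern Counts

Work on subsequence counts can be classified by the type of string and by the length of the pattern, as in Table 1.

| | Random string | Arbitrary string |
|---|---|---|
| Fixed length | I | II |
| Growing length | III | IV |

**Table 1.** Types of questions about pattern counts.

**Class I.** Flajolet, Szpankowski and Vallée [6] proved that the count of a fixed pattern in a random string is concentrated and asymptotically normal.

**Class II.** Hàn, Kiwi and Pavez-Signé [7] characterized the strings in which all patterns of fixed length have about their expected counts.

**Class III.** Janson and Szpankowski [8] proved limit laws for one long pattern. In particular, the count of a constant pattern ceases to be concentrated at length about $\sqrt N$. Jeong and Pernice [9] showed that a typical subsequence of linear length, drawn from a random string, occurs in it exponentially more often than expected. Sun [11] showed that the exponent has order $m^3/N^2$ for small fixed $m/N$. None of these results bounds all patterns at once or applies to every string.

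**Class IV.** Fang [5] studied how rare the most frequent subsequence of a string can be. Over $q$ letters, averaging gives the lower bound $(1+1/q)^{N-o(N)}$. In our terms, this says that some pattern has ratio at least 1. The present paper belongs to this class.

We use several known techniques: feedback that suppresses low frequencies, as in sigma-delta quantization [4], correctors from homogenization theory [1], and Nash's argument for heat kernel bounds [10]. Correlating blocks of a subsequence with blocks of the string, as in Section 4.2, is done for random strings in [9, 11].

## 3 Unavoidable Unexpected Patterns: The Problem Formulation

Fix an alphabet of $q\ge2$ events with probabilities $\mu(a)>0$, and let $\mu_*=\min_a\mu(a)$. The letters $c,C$ denote positive constants that depend only on $\mu$ and may change from line to line.

Let $P=P_1\mathbf BP_2\mathbf B\cdots\mathbf BP_m$ be a pattern and $w$ a string of length $N$. The actual count $\mathsf A[P]$ is the number of tuples $i_1<\dots<i_m$ with $w_{i_j}=P_j$ for all $j$. The expected count is $\binom Nm\mu(P)$, where $\mu(P)=\prod_j\mu(P_j)$. Following [2], the *interestingness measure* $\mathrm{IM}(P)$ is the ratio of the actual to the expected count.

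**Definition 1.** *Let $M(w,m)$ be the largest $\mathrm{IM}(P)$ in $w$ over patterns of length $m$, with $M(w,0)=1$. Let $U(N,m)=\min_{|w|=N}M(w,m)$. The* critical length *$m_T(N)$ is the least $m$ with $U(N,m)>T$.*

**Example.** Take two equally likely events, and let $N,m$ be even. The string $(01)^{N/2}$ contains the pattern $(01)^{m/2}$ exactly $\binom{(N+m)/2}{m}$ times. Hence
$$\mathrm{IM}=\prod_{j=0}^{m-1}\frac{N+m-2j}{N-j}\ge1+\frac{m^2}{2N}.$$
So even a perfectly balanced string has unexpected patterns of length $O(\sqrt N)$. □

**Theorem 1.** *For every fixed $T\ge3/2$ and all large $N$,*
$$N^{5/9}(\ln N)^{-C}\le m_T(N)\le CN^{5/9}(\ln N)^{10/9}.$$
*The upper bound holds for every fixed $T$.*

**Theorem 2.** *For $1\le m\le N$, put $X=m^{9/4}N^{-5/4}$ and $\ell=\ln(3N/m)$.*

*(a) If $X\ge C\ell^{5/2}$, then $\ln U(N,m)\ge cX\ell^{-3/2}$.*

*(b) Always $\ln U(N,m)\le C(1+X\ell^{C})$.*

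**Corollary 1.** *For each $q\ge2$ there is $c_q>0$ such that, for large $N$, every string of length $N$ over $q$ letters has a subsequence occurring at least $(1+1/q+c_q)^N$ times.*

**Proof:** Take $\mu$ uniform and $m=\lfloor N/(q+1)\rfloor$. The expected count is $(1+1/q)^{N-o(N)}$, and Theorem 2(a) gives $U(N,m)\ge e^{cN}$. □

Intuitively, the exponent arises as follows. Let $p=m/N$, and consider stretches of $1/(p\theta)$ events. If these stretches are much better balanced than random ones, then balanced patterns gain about $p\theta$ per event in $\ln\mathrm{IM}$. If they are not, and $\theta$ is below $p^{1/4}$, then a pattern that follows their fluctuations gains more. So a gain of $p^{5/4}$ per event cannot be avoided, and $mp^{5/4}=1$ means $m=N^{5/9}$.

Both theorems follow from two propositions. Put $C_0=6/\mu_*$.

**Proposition 1.** *There are constants $C_1\ge 1$ and $p_0>0$ such that $U(N,\lceil C_0pN\rceil)\ge N^{10}$ whenever $p\le p_0$ and $C_1p^{-9/4}\ln^{5/2}(1/p)\le N\le p^{-3}$.*

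**Proposition 2.** *There is a constant $C_2\ge1$ such that $U(N,m)\le3/2$ whenever $N$ is large and $m\le N^{5/9}(\ln N)^{-C_2}$.*

**Lemma 1.** *$M(w,m)$ is nondecreasing in $m$ and lies in $[1,\mu_*^{-m}]$. Suppose $w=u_1\cdots u_r$, and let $k_b$ count the points of a uniformly random $m$-set of positions that fall in $u_b$. For every possible value $k^0$ of $k=(k_b)$,*
$$\Pr[k=k^0]\prod_bM(u_b,k_b^0)\le M(w,m)\le\mathsf E\prod_bM(u_b,k_b).$$

**Proof:** Let $Y$ be the subsequence spelled by the random set. Then $\mathrm{IM}(P)=\Pr[Y=P]/\mu(P)$, which gives the range. Deleting a random event of $Y$ gives monotonicity (compare Theorem 2 of [2]). Given $k$, the parts of $Y$ are independent uniform samples from the $u_b$. This gives both inequalities. □

If $k$ has the law $\mathrm{Bin}(n,p')$ with $p'\le2p$, then
$$\mathsf E[\mu_*^{-k};\,k>C_0pn]\le e^{-C_0pn}\,\mathsf E(e/\mu_*)^k\le1.\tag{1}$$

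**Proof of Theorem 2:** Put $\rho=m/N$, so that $X=N\rho^{9/4}$.

(a) We may assume $p_0$ is small. Let $p=\min(\rho/(2C_0),p_0)$ and $N_0=\lceil C_1p^{-9/4}\ln^{5/2}(1/p)\rceil$. The hypothesis gives $N\ge N_0$. Cut $w$ into $r\ge N/(2N_0)$ pieces of lengths $n_b\in[N_0,2N_0]$.

Let $m'=\lfloor2C_0pN\rfloor\le m$, and round the numbers $n_bm'/N$ to integers $k_b^0$ with sum $m'$. Then $k_b^0\ge C_0pn_b$, and for a random $m'$-set,
$$\Pr[k=k^0]\ge\prod_b\Pr[\mathrm{Bin}(n_b,m'/N)=k_b^0]\ge\prod_bn_b^{-2}.$$
Lemma 1 and Proposition 1 give $M(w,m)\ge N_0^{8r}$, which proves (a).

(b) If $\rho$ exceeds a small constant, use $U\le\mu_*^{-m}$. Otherwise let $N_0=\lfloor\rho^{-9/4}\ell^{-3C_2}\rfloor$. Then $C_0\rho n\le n^{5/9}(\ln n)^{-C_2}$ for $2\le n\le2N_0$. If $N<N_0$, Proposition 2 applies directly, since $N\ge1/\rho$ is large.

If $N\ge N_0$, concatenate $r\le N/N_0$ strings from Proposition 2 with lengths $n_b\in[N_0,2N_0]$. A set containing each position independently with probability $\rho$ has at least $m$ elements with probability at least $1/2$. So Lemma 1 and (1) give
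$$M(w,m)\le2\prod_b\mathsf E\,M(u_b,\mathrm{Bin}(n_b,\rho))\le2(5/2)^r.\qquad\square$$

**Proof of Theorem 1:** The lower bound is Proposition 2. At $m=\lfloor CN^{5/9}(\ln N)^{10/9}\rfloor$ with $C$ large, Theorem 2(a) gives $U(N,m)\ge N^c$. □

Both propositions use the following notation. We write $\mathbf e(t)=\exp(\sqrt{-1}\,t)$ and $\hat z(\omega)=\sum_jz_j\mathbf e(-j\omega)$. Integrals over frequencies use the measure $d\omega/2\pi$ on $[-\pi,\pi]$.

Select each positive integer independently with probability $p$. Let $\sigma_k$ be the $k$th selected integer, and $\sigma_0=0$. Put
$$\psi(\omega)=\psi_p(\omega)=\mathsf E\,\mathbf e(\omega\sigma_1)=\frac{p\,\mathbf e(\omega)}{1-(1-p)\mathbf e(\omega)}.$$
With $v=2|\sin(\omega/2)|/p$, direct calculation gives
$$|\psi|^{-2}=1+(1-p)v^2,\qquad|1-\psi|=v|\psi|,\qquad2(1-p)\operatorname{Re}\psi=(2-p)|\psi|^2-p.\tag{2}$$
For $|\omega|\le p$, the derivative of $\arg\psi$ lies between $1/(2p)$ and $1/p$.

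## 4 Unexpected Patterns in Every String

This section proves Proposition 1. Let $L=\ln(1/p)$ and $m=\lceil C_0pN\rceil$. Suppose, for a contradiction, that $M(w,m)<N^{10}$.

### 4.1 Betting on a Subsequence

Fix an event $a_0$. Put $x_i=\mathbf 1[w_i=a_0]-\mu(a_0)$ for $1\le i\le N$, and $x_i=0$ otherwise. Inside the string, $\mu_*\le|x_i|\le1$.

Given a starting point $n\in\mathbb Z$, *read* each position $i>n$ independently with probability $p$. A *strategy* chooses a stake $\beta_i\in[-1,1]$ as a function of private randomness and of the sequence of values read before $i$. It does not see positions. Its value is
$$Z=\mathsf E\prod_{i>n\text{ unread}}(1+p\beta_ix_i).$$

**Lemma 2.** *Every strategy, from every starting point, has $\ln Z\le40L$.*

**Proof:** Zeros read before position 1 can be treated as private randomness. So assume $0\le n<N$, and let $u$ be the suffix after $n$, of length $n'$.

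Mark each unread position for a bet, independently with probability $p$. Then $Z=\mathsf E\prod_{\text{bets}}(1+\beta_ix_i)$. The positions of $u$ that are read or bet on form a random set of density $2p-p^2$. Given this set, their roles are independent and identically distributed. Hence $Z=\mathsf E\,F(Y)$, where $Y$ is the subsequence they spell and $F\ge0$.

If the events of $Y$ were independent with law $\mu$, the product would be a martingale of mean 1. Thus $\sum_{|P|=k}\mu(P)F(P)=1$ for each $k$, and
$$Z\le\mathsf E\,M(u,\mathrm{Bin}(n',2p-p^2)).$$

Let $t=\lfloor C_0pn'\rfloor$. The number of points of a random $m$-set that fall in $u$ has mean at least $t$. If $t\ge1$, it is therefore at least $t$ with probability at least $1/m$, and some value $\ge t$ has probability at least $m^{-2}$. Lemma 1 gives $M(u,t)\le N^{12}$. By (1), $Z\le N^{12}+1\le p^{-40}$. □

### 4.2 Patterns That Follow Fluctuations

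**Lemma 3.** *Fix $\varepsilon>0$. For small $p$ there is $\theta$ of order $p^{1/4}L^{-3/2}$, with constants depending on $\varepsilon$, such that*
$$\int_{|\omega|\le p\theta}|\hat x|^2\le C\varepsilon p\theta N.$$
*Here $C$ does not depend on $\varepsilon$.*

**Proof:** For a large constant $C_\varepsilon$, let $H=\lceil C_\varepsilon L^2\rceil$. Let $R$ be the least multiple of $H$ above $C_\varepsilon L/\sqrt p$, and let $\theta=(HR)^{-1/2}$. Divide the indices $0\le j<R^2$ into $R$ *blocks* of length $R$. Group consecutive blocks into *cells* of $H$ blocks.

Fix a starting point $n$ and a frequency $|\omega|\le p\theta$, and let $\alpha=\arg\psi(\omega)$. The read positions are $n+\sigma_1,n+\sigma_2,\dots$. For a block $b$ whose cell begins at index $t$, put
$$X_j=p\sum_{\sigma_j<i<\sigma_{j+1}}x_{n+i},\qquad Y_b=\sum_{j\in b}\mathbf e(-\alpha(j-t))X_j,\qquad a_b=\mathsf E[\mathbf e(-\omega\sigma_t)Y_b].$$

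Let $B$ be any set of blocks. For a cell $\mathcal C$, let $A_{\mathcal C}$ be the sum of $|a_b|$ over its blocks in $B$. Give each cell an independent uniform phase $\vartheta$. While exactly $j$ values have been read, stake
$$\operatorname{Re}\,\mathbf e(\vartheta-\arg a_b-\alpha(j-t))$$
if $j\in b\in B$, and stake 0 otherwise.

We use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. The quadratic terms are bounded by a variable that does not involve the phases and has mean at most $pR|B|$. Averaging over its phase, a cell contributes the factor $I_0(|\sum_{b}\mathbf e(-\arg a_b)Y_b|)$, where $I_0(A)=\mathsf E\,e^{A\cos\vartheta}$ and the sum is over its blocks in $B$. The argument of $I_0$ has mean at least $A_{\mathcal C}$.

The function $\ln I_0$ is convex and increasing on $[0,\infty)$, and is at least $cA^2/(1+A)$. Jensen's inequality and Lemma 2 therefore give
$$c\sum_{\mathcal C}\frac{A_{\mathcal C}^2}{1+A_{\mathcal C}}\le40L+pR|B|.$$
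Since $pRH\le1$, restricting $B$ to one cell shows that $A_{\mathcal C}\le CL$. Hence
$$\sum_{\mathcal C}A_{\mathcal C}^2\le CL(L+pR|B|).\tag{3}$$

Call a cell *heavy* if its energy $\sum_{b\in\mathcal C}|a_b|^2$ is at least $2\varepsilon pRH$. Let $B$ consist of the blocks in heavy cells with $|a_b|^2\ge\varepsilon pR$. Suppose a heavy cell has $k$ such blocks. Then $A_{\mathcal C}^2$ is at least half its energy, and also at least $k^2\varepsilon pR$. The geometric mean of these bounds gives $A_{\mathcal C}^2\ge k\varepsilon pR\sqrt H$.

For large $C_\varepsilon$, the term of (3) containing $|B|$ is therefore at most half the left side. So the heavy cells have total energy at most $CL^2$, and
$$\sum_b|a_b|^2\le2\varepsilon pR^2+CL^2\le3\varepsilon pR^2.$$

Now sum over starting points. We have $a_b=0$ for $n\ge N$. For $n<-N$ we have $|a_b|\le pN\Pr[\sigma_{R^2}>|n|]\le Ne^{-cp|n|}$. Hence $\sum_n\sum_b|a_b|^2\le7\varepsilon pR^2N$.

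As a function of $n$, $a_b$ is a convolution of $x$. Its multiplier at frequency $\omega'$ is
$$(1-p)\,\psi(\omega'-\omega)^t\sum_{j\in b}\mathbf e(-\alpha(j-t))\,\psi(\omega')^{j-t+1}.$$
Let $|\omega'-\omega|\le p/R$. Since $t\le R^2$ and $j-t<\theta^{-2}$, (2) bounds the moduli of all these powers from below by a constant. The phases of the $R$ summands vary by at most one radian. So the multiplier has modulus at least $cR$.

Parseval's identity now gives $\int_{|\omega'-\omega|\le p/R}|\hat x|^2\le C\varepsilon pN/R$. Cover $[-p\theta,p\theta]$ by $O(\theta R)$ such intervals. □

### 4.3 Patterns That Are Balanced

Lemma 3 says that $w$ is better balanced than a random string. We now bet on this balance.

Start at $n=0$ with $S_1=S_2=0$. On reading a value $x$, replace $S_r$ by $S_r+(r\theta/4)(x-S_r)$ for $r=1,2$. Stake $\beta=\gamma(S_2-3S_1)$, where $0<\gamma\le1/4$ is a constant.

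Put $\lambda=p\theta/4$. At position $i$, $S_r$ changes to $(1-r\lambda)S_r+r\lambda x_i$ plus a martingale difference of variance at most $p\theta^2$. Hence $\operatorname{Var}\beta_i\le C\gamma^2\theta$. The means $\mathsf E\beta_i$ are obtained from $x$ by the multiplier $\gamma\overline\Psi$, where $\Psi=\psi_{2\lambda}-3\psi_\lambda$. By Jensen's inequality,
$$\frac{\ln Z}{1-p}\ge\sum_{i=1}^N\bigl(px_i\mathsf E\beta_i-p^2\mathsf E\beta_i^2\bigr)\ge\gamma p\int|\hat x|^2\bigl(\operatorname{Re}\Psi-\gamma p|\Psi|^2\bigr)-C\gamma^2p^2\theta N.$$

With $v=2|\sin(\omega/2)|/\lambda$, (2) gives
$$\operatorname{Re}\Psi-\gamma p|\Psi|^2=(1+O(p))\frac\lambda2+\frac{v^2-8}{(1+v^2)(4+v^2)}+\frac{O(p)}{1+v^2}\ \ge\ \frac\lambda3-3\cdot\mathbf 1[v\le3].$$
Since $v\le3$ implies $|\omega|\le p\theta$, Lemma 3 yields
$$\ln Z\ge(1-p)\,\gamma p^2\theta N\,(\mu_*^2/12-C\varepsilon-C\gamma).$$
Fix $\varepsilon$ and $\gamma$ small. Then $\ln Z\ge cp^{9/4}L^{-3/2}N\ge cC_1L$. For large $C_1$ this contradicts Lemma 2, and Proposition 1 follows. □

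## 5 Strings without Short Unexpected Patterns

This section proves Proposition 2. The string will be random, with weak feedback that removes its lowest frequencies and slightly damps the higher ones.

### 5.1 The Construction

From now on, $L=\ln N$ and $\Lambda=L^{C_2}$, with $C_2$ large. Put
$$D=\lceil(N\Lambda^2)^{4/9}\rceil,\quad p=1/D,\quad m=\lfloor pN\rfloor,\quad R=\lfloor\sqrt D/\Lambda\rfloor,\quad\theta=\Lambda/\sqrt R.$$
For large $N$ we have $m\ge N^{5/9}/\Lambda$, so by Lemma 1 it suffices to treat this $m$. Also
$$pR^2\le\Lambda^{-2},\qquad p\theta m\le2\Lambda^{-1/2}.\tag{4}$$

For $t=\theta,2\theta,4\theta,\ldots\le1$, define $a_t,b_t\in(0,1]$ by
$$(1-a_t)^2/a_t=p^2t(t-\theta),\qquad(1-b_t)^2/b_t=p^2t^2.$$
Thus $a_\theta=1$. Let
$$F(z)=\sum_{k\ge0}F_kz^k=\Bigl(\frac{1-z}{1-b_\theta z}\Bigr)^{\lceil L^2\rceil}\prod_{t>\theta}\frac{1-a_tz}{1-b_tz}.$$

Let the coordinates of $x(a)\in\mathbb R^{q-1}$ be an orthonormal basis of the mean-zero functions in $L^2(\mu)$. Then $1+\langle x(a),x(a')\rangle=\mathbf 1[a=a']/\mu(a)$.

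Put $x_i=\eta_i=0$ for $i<-N$. For $i=-N,-N+1,\ldots$ do the following.

1. Let $\xi_i=\sum_{k\ge1}F_k\eta_{i-k}$. If $|\xi_i|>\sqrt p$, reset $\xi_i$ to 0.
2. Choose $w_i=a$ with probability $\mu(a)(1+\langle x(a),\xi_i\rangle)$.
3. Put $x_i=x(w_i)$ and $\eta_i=x_i-\xi_i$.

The string is $w_1\cdots w_N$. The $\eta_i$ are bounded martingale differences with conditional covariance $\mathrm{Id}+O(\sqrt p)$.

### 5.2 Counting with Operators

Given a pattern $P$ of length $m$, put $y_j=x(P_j)$ for $1\le j\le m$, and $y_j=0$ otherwise. On functions $u:\mathbb Z\to\mathbb R$ define
$$\mathsf Su(j)=u(j+1),\quad\nabla=\mathsf S-1,\quad Q=1+p\nabla,\quad B_iu(j)=\langle y_{j+1},x_i\rangle u(j+1).$$
The matrices $A_i=Q+pB_i$ are nonnegative. Expanding their product gives
$$(A_1\cdots A_N)(0,m)=\Pr[\mathrm{Bin}(N,p)=m]\cdot\mathrm{IM}(P)=\frac{1+o(1)}{\sqrt{2\pi m}}\,\mathrm{IM}(P).\tag{5}$$

Let $K_s=A_{sD+1}\cdots A_{(s+1)D}$ for $0\le s<m$, and let $K_m$ be the product of the remaining factors. The next lemma says that, after reweighting, each $K_s$ satisfies the upper bounds of a doubly stochastic matrix, up to small errors.

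**Lemma 4.** *With probability $1-o(1)$, the following hold uniformly over all patterns and indices.*

*(a) For $s<m$ and fixed $k$, $K_s(j,j+k)=e^{-1}/k!+o(1)$. The column sums of $K_m$ are $1+o(1)$.*

*(b) There are functions $h_s,h_s^*=1+o(1)$, for $0\le s\le m$, with the following property. Put $W_s=h_sh_s^*$ and $G_s(j,j')=h_s^*(j)K_s(j,j')h_{s+1}(j')$. For $s<m$ and every finitely supported $u$,*
$$\sum_{j,j'}G_s(j,j')u(j)^2\le(1+\varepsilon_1)\sum W_su^2+\varepsilon_2\|\nabla u\|_2^2,$$
$$\sum_{j,j'}G_s(j,j')u(j')^2\le(1+\varepsilon_1)\sum W_{s+1}u^2+\varepsilon_2\|\nabla u\|_2^2,$$
*where $\varepsilon_1=o(1/m)$ and $\varepsilon_2=o(L^{-2})$.*

**Proof:** See Appendix A.

### 5.3 Bounding All Patterns at Once

Fix $j_0$. Let $u_m$ be its indicator function, and define $u_s\ge0$ by $h_su_s=K_s(h_{s+1}u_{s+1})$. Equivalently, $W_su_s=G_su_{s+1}$.

For $1<r\le2$, put $a=1/r$, $f=u_s^{r/2}$, $g=u_{s+1}^{r/2}$, and
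$$n_s=\sum W_su_s^r=\sum_{j,j'}G_s(j,j')f(j)^{2-2a}g(j')^{2a},\qquad\mathcal D=\sum_{j,j'}G_s(j,j')\bigl(f(j)-g(j')\bigr)^2.$$
The terms with $j'=j$ and $j'=j+1$ show that $\mathcal D\ge c(\|\nabla f\|_2^2+\|\nabla g\|_2^2)$. The weighted arithmetic-geometric mean inequality for $fg$ and $g^2$ gives
$$f^{2-2a}g^{2a}\le(1-a)f^2+ag^2-(1-a)(f-g)^2.$$
By Lemma 4,
$$n_s\le(1+\varepsilon_1)\bigl((1-a)n_s+an_{s+1}\bigr)-(1-a-C\varepsilon_2)\mathcal D.\tag{6}$$

First take $r=1+L^{-2}$. Then (6) gives $n_s\le(1+3\varepsilon_1)n_{s+1}$, so $n_s\le1+o(1)$ for all $s$. The support of $u_s$ has at most $N+1$ points. Hölder's inequality gives $|\hat u_s|\le\|u_s\|_1\le1+o(1)$.

Now take $r=2$. Keep the terms of $\mathcal D$ with $j'-j\le k_0$, and minimize over each $f(j)$. This gives
$$\mathcal D\ge(1-o(1))\int|\hat u_{s+1}(\omega)|^2\sum_{k,k'=0}^{k_0}\frac{1-\cos((k-k')\omega)}{e^2\,k!\,k'!}.$$
The Poisson law of mean 1 has variance 1. So for a large constant $k_0$, the inner sum is at least $0.95\min(\omega^2,c)$.

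Under the bound on $|\hat u_{s+1}|$, the integral against this last weight is smallest when $|\hat u_{s+1}|$ is maximal on an interval about 0 and vanishes elsewhere. Since $0.95\pi^2/3>3$, (6) becomes
$$n_s\le(1+3\varepsilon_1)n_{s+1}-3\min(n_{s+1},c)^3.$$

The numbers $(1+3\varepsilon_1)^{s-m}n_s$ therefore fall below $c/2$ in a bounded number of steps. After that, their inverse squares grow by at least $6-o(1)$ per step. At $s=\lfloor m/2\rfloor$ we obtain
$$\sum_j(K_s\cdots K_{m-1})(j,j_0)^2\le(1+o(1))(3m)^{-1/2}.$$

Lemma 4 is symmetric under transposition, so the same bound holds for $\sum_j(K_0\cdots K_{s-1})(0,j)^2$. By the Cauchy–Schwarz inequality, it also holds for every entry $(K_0\cdots K_{m-1})(0,j_0)$. Multiplying by $K_m$ and using (5), we get
$$\mathrm{IM}(P)\le\sqrt{2\pi/3}+o(1)<3/2.$$
This proves Proposition 2. □

## 6 Conclusions and Future Work

For unwindowed *before* patterns, independent events over a fixed alphabet, and any fixed $T\ge3/2$, unexpected patterns become unavoidable at length $N^{5/9+o(1)}$. We also determined the logarithm of the unavoidable ratio at greater lengths, up to logarithmic factors. In this setting, a complete search with a fixed threshold and a larger length limit reports a discovery on every input.

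Three questions remain open. The powers of the logarithm in our bounds do not match. The construction has not been shown to work for all $T>1$. Finally, we have not treated dependent event models, such as the link model for Web logs in [2].

## A Appendix: Proof of Lemma 4

We write $A\prec B$ if $|A|\le L^CB$ for large $N$, with $C$ independent of $C_2$. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$. Negligible terms are omitted from identities. Frequencies are taken in $[-\pi,\pi]$, and sums over $k\le J$ or $l\le R$ start at 1.

### A.1 Properties of the String

With $v$ as in (2), the definition of $F$ gives
$$|F(\mathbf e(\omega))|^2=c_F(1-d(\omega)),\qquad1-d=\prod_t\Bigl(1-\frac{t\theta}{t^2+v^2}\Bigr),\qquad c_F=\prod_t\frac{a_t}{b_t},$$
where $t=\theta$ is repeated $\lceil L^2\rceil$ times. We have $0\le a_t-b_t\le Cp\theta$ and $1-b_t\ge p\theta/2$. Hence $c_F-1\prec p\theta$, and
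$$0\le d\le1,\qquad\int d\prec p\theta,\qquad d\ge\frac{c\theta}{\theta+v}\ \ (v\le1),\qquad1-d\le2^{-L^2}\ \ (v\le\theta).\tag{7}$$

Each first-order factor of $F$ is bounded by a constant on $|z|\le1+p\theta/4$. Cauchy's estimate, Parseval's identity and the Cauchy–Schwarz inequality give, in turn,
$$|F_k|\le e^{CL^2-cp\theta k},\qquad\sum_{k\ge1}F_k^2\prec p\theta,\qquad\sum_k|F_k|\prec1.\tag{8}$$

Let $K_s^{(r)}$ be the part of $K_s$ of degree $r$ in the operators $B_i$. Always $\sum_r|K_s^{(r)}(j,j+k)|\le C^k/k!$, so jumps $k>L^2$ are negligible. With expectations over $\sigma$ only, put
$$g_i(l)=\mathsf E\,x_{i+\sigma_l},\qquad g_i(k,l)=\mathsf E\,x_{i+\sigma_k}\otimes x_{i+\sigma_{k+l}},\qquad\kappa(l)=\int|F|^2\psi^l.$$

**Lemma 5.** *With probability $1-o(1)$, the following hold for all patterns, all $0\le i\le N$, all $J\le R$ and all frequencies $\alpha,\alpha'$.*

*(a) $|K_s^{(r)}(j,j+k)|\le(L^6\sqrt p)^r$ for all $s,j$, all $r\ge1$ and all $k\le L^2$.*

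*(b) $g_i(R)$ is negligible, and*
$$|g_i(1)|+\sum_{l<R}|g_i(l+1)-g_i(l)|\prec\sqrt p\,R^{1/4},\qquad\sum_{l\le R}\mathbf e(\alpha l)g_i(l)\prec\frac{\sqrt p}{|\alpha|+\theta}.$$

*(c)*
$$\sum_{k\le J}\sum_{l\le R}\mathbf e(\alpha'k+\alpha l)\bigl(g_i(k,l)-\kappa(l)\mathrm{Id}\bigr)\prec\frac{p\min(\sqrt R,1/|\alpha'|)}{|\alpha|+\theta}.$$

*The same holds when the string is read backwards.*

**Proof:** Burkholder's inequality [3], followed by Minkowski's, gives
$$\Bigl\|\sum Z_i\Bigr\|_n\le n\Bigl(\sum\|Z_i\|_n^2\Bigr)^{1/2}$$
for martingale differences $Z_i$ and moments $n\ge2$. We use $n=L^3$. A variable exceeds $e$ times its $n$-norm with probability at most $e^{-L^3}$, so we may impose $e^{O(L^2)}$ such bounds at once. Frequencies are handled by a grid of polynomial size.

For deterministic coefficients, applying the inequality once or twice gives
$$\sum_i c_i\eta_i\prec\|c\|_2,\qquad\sum_{i,i'\ge -N} c_{ii'}\bigl(\eta_i\otimes\eta_{i'}-\mathbf 1[i=i']\mathrm{Id}\bigr)\prec\|c\|_2+\sqrt p\sum_i|c_{ii}|.\tag{9}$$
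By (8) and (9), no reset occurs up to position $2N$, so $x=F*\eta$ there. Positions outside $[-N,2N]$ contribute negligibly below.

(a) The entry is a sum of $\binom kr$ pairings of products of the $y_j$ with tensors
$$\sum_{i_1<\dots<i_r}c_{i_1\dots i_r}\,x_{i_1}\otimes\dots\otimes x_{i_r}.$$
The indices range over at most $D$ positions. The coefficients lie in $[0,p^r]$ and depend neither on the pattern nor on $j$. Write the last factor as $\eta+\xi$, use $|\xi|\le D^{-1/2}$, and apply induction on $r$. Each coordinate has $n$-norm at most $(Cn\sqrt D)^rp^r$. There are $e^{O(L^2)}$ coordinates in all, and (a) follows.

(b) Let $\nu_l$ be the law of $\sigma_l$. By (2), $\|\nu_1\|_2^2\le p$ and $\|\nu_{l+1}-\nu_l\|_2^2\le Cpl^{-3/2}$. As $|F|^2\le2$, (9) gives the first displayed bound. By (2) and (7), $|F\psi^l|$ is negligible for $l\ge L^3\theta^{-2}$. This includes $l=R$.

Put $c^{\alpha,J}=\sum_{l\le J}\mathbf e(\alpha l)\nu_l$. We claim that
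$$\|c^{\alpha,J}\|_2^2\le Cp\min(J,\alpha^{-2}).\tag{10}$$
The entries have modulus at most $p$ and total modulus at most $J$, which gives the first bound. For the second, put $z=\mathbf e(\alpha)\psi$ and use $|\sum_{l\le J}z^l|\le2|z/(1-z)|$. The Fourier coefficients of $z/(1-z)$ are $p\,\mathbf e(\alpha)(1-p+p\,\mathbf e(\alpha))^{k-1}$ for $k\ge1$. Their squared moduli sum to at most $Cp/\alpha^2$.

Discarding the terms with $l>L^3\theta^{-2}$, we obtain
$$\int|F|^2\,|\hat c^{\alpha,R}|^2\prec\frac p{(|\alpha|+\theta)^2}.\tag{11}$$
Together with (9), this completes (b).

(c) The coefficient of $x_{i+a}\otimes x_{i+a'}$ is $c^{\alpha',J}(a)\,c^{\alpha,R}(a'-a)$. This array has transform $\hat c^{\alpha',J}(\omega_1+\omega_2)\,\hat c^{\alpha,R}(\omega_2)$.

Substitute $x=F*\eta$. By (10) and (11), the $\ell^2$ norm of the new array satisfies the bound claimed in (c). Its trace is $\sum_{k,l}\mathbf e(\alpha'k+\alpha l)\kappa(l)$. Its diagonal has total modulus at most $pR(\sum|F_k|)^2\prec pR$. Since $\sqrt p\cdot pR\le p$, (9) gives (c).

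For the reversed string, reflect the coefficient arrays. None of these estimates changes. □

Lemma 4(a) follows from Lemma 5(a).

### A.2 The Effect of the Feedback

For a finitely supported vector sequence $z$, put $\mathcal E(z)=\int|\hat z(\alpha)|^2/(|\alpha|+\theta)$. Define
$$\mathcal A(j)=R+\mathcal E(y\mathbf 1_{(j,j+R]}),\qquad\tau(j)=\sum_{l\le R}\kappa(l)\langle y_j,y_{j+l}\rangle,\qquad\bar V(j)=\frac1R\sum_{k\le R}\tau(j+k).$$
Thus $R\le\mathcal A\le CR/\theta$, and $\mathcal A$ is large where the pattern has slow fluctuations. The next lemma shows that the feedback penalizes such patterns.

**Lemma 6.** *We have $\tau\prec p$ and $\bar V(j)\le L^Cp\theta-cp\theta\,\mathcal A(j)/R$.*

**Proof:** Since $\int\psi^l=0$, we have $\kappa(l)=-c_F\int d\cdot\psi^l\prec p\theta$. Also $\kappa(l)=\mathsf E\sum_kF_kF_{k+\sigma_l}$, so (8) gives $|\kappa(l)|\le e^{CL^2-c\theta l}$. Hence
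$$\sum_l|\kappa(l)|\prec p,\qquad\sum_l l\,|\kappa(l)|\prec p/\theta\le p\theta R.$$
The first bound gives $\tau\prec p$. By the second, $R\bar V(j)$ equals
$$\int|\hat z(\alpha)|^2\sum_{l\ge1}\kappa(l)\cos l\alpha,\qquad z=y\mathbf 1_{(j,j+R]},$$
up to an error $\prec p\theta R$.

For $\alpha\ne0$, summing the geometric series gives
$$\sum_{l\ge1}\kappa(l)\cos l\alpha=\frac{c_F}2\int d(\omega)\Bigl(1-\frac{1-|\psi|^2}{|1-\mathbf e(\alpha)\psi|^2}\Bigr).$$
The fraction is nonnegative. If $|\alpha|\le1/4$, then $|\alpha+\arg\psi|\le\alpha^2$ on an interval of length at least $p\alpha^2$ inside $[-p,p]$. On this interval $v$ has order $|\alpha|$, and the fraction is at least $c/\alpha^2$. By (7), the series is at most
$$L^Cp\theta-\frac{cp\theta}{|\alpha|+\theta}.$$
For $|\alpha|>1/4$, this bound follows from $\int d\prec p\theta$ alone. Integrate it against $|\hat z|^2$. □

### A.3 The Weights

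Define
$$\phi_i(j)=\sum_{l\le R}\langle y_{j+l},g_i(l)\rangle,\qquad\Gamma_i^J(j)=\sum_{k\le J}\sum_{l\le R}\langle y_{j+k}\otimes y_{j+k+l},g_i(k,l)\rangle,$$
$$\Phi_i=\frac1R\sum_{J=1}^R\Gamma_i^J,\qquad\chi_i=\Phi_i-\tfrac12\phi_i^2,\qquad h_s=\exp(\phi_{sD}+\chi_{sD}).$$

Let $I_a=(aR,(a+1)R]$ and $I_a^+=I_{a-1}\cup\dots\cup I_{a+3}$. Put $\mathcal A_a=R^{-1}\sum_{j\in I_a^+}\mathcal A(j)$, so that $R\le\mathcal A_a\le CR/\theta$.

**Lemma 7.** *We have $h_s=1+o(1)$, and $h_s$ has total variation $o(1)$ on every interval of length $R$. Moreover, for $s<m$ the function $\varrho=(K_sh_{s+1})/h_s-1$ satisfies*
$$\sum_{j\in I}\bigl(\varrho(j)-\bar V(j)\bigr)\prec\frac{p\mathcal A_a}{\sqrt R}\quad\text{for every interval }I\subseteq I_a.$$

**Proof:** *Localization.* Take $j_1\in I_{a-1}$. On $I_a\cup I_{a+1}$, the functions above are unchanged if $y$ is replaced by $z=y\mathbf 1_{(j_1,j_1+5R]}$. Splitting $z$ into five pieces and averaging over $j_1$, we find a choice with $\mathcal E(z)\le5\mathcal A_a$. We make this replacement and take norms over $\mathbb Z$. Note that $\|z\|_2^2\le CR$.

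*Size estimates.* Lemma 5(b) gives
$$\|\nabla\phi_i\|_\infty^2\prec p\sqrt R,\qquad\|\nabla\phi_i\|_2^2\prec pR,\qquad\|\phi_i\|_2^2\prec p\mathcal A_a/\theta.\tag{12}$$

Write $\Gamma_i^J(j)=\sum_{k\le J}\tau(j+k)+\Xi(j)$. By Lemma 5(c),
$$\hat\Xi(\alpha')\prec p\min(\sqrt R,1/|\alpha'|)\,\Theta(\alpha'),\qquad\Theta(\alpha')=\int\frac{|\hat z(\alpha'-\alpha)|\,|\hat z(\alpha)|}{|\alpha|+\theta}.$$
Young's convolution inequality and the Cauchy–Schwarz inequality give $\|\Theta\|_2^2\prec R\mathcal A_a$.

Next, $|\alpha'-\alpha|+\theta\le(|\alpha|+\theta)(1+|\alpha'|/\theta)$. Hence $\Theta(\alpha')\le(1+|\alpha'|/\theta)^{1/2}\mathcal E(z)$. Since $1/\theta\le\sqrt R$, we get $\hat\Xi\prec p\sqrt R\mathcal A_a$. The indicator of an interval of length at most $R$ has a transform of $L^1$ norm $O(L)$. For every such interval, therefore,
$$\sum_{j\in I}\Xi(j)\prec p\sqrt R\,\mathcal A_a.\tag{13}$$

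The bound on $\|\Theta\|_2$, together with $\tau\prec p$, gives $\|\Gamma_i^J\|_2^2\prec p^2R^2\mathcal A_a$ and $\|\nabla\Gamma_i^J\|_2^2\prec p^2R\mathcal A_a$. Using (12) for $\nabla(\phi_i^2)$, we conclude that
$$\|\nabla\chi_i\|_2^2\prec p^2R\mathcal A_a\le pR.\tag{14}$$
By (4), the $\ell^2$ norms of $\phi_i$ and $\Phi_i$ are $o(1)$, so $h_s=1+o(1)$. By (12) and (14), the variation of $h_s$ over $R$ steps is $\prec R\sqrt p\le1/\Lambda$.

*Recurrences.* Conditioning on whether position $i$ is selected gives
$$\phi_{i-1}=Q\phi_i+pB_i1,\qquad\Gamma_{i-1}^J=(1-p)\Gamma_i^J+p\,\mathsf S\Gamma_i^{J-1}+pB_i\phi_i,$$
where $\Gamma_i^0=0$. The first identity omits a negligible term containing $g_i(R)$. Averaging the second over $J$ gives
$$\Phi_{i-1}=Q\Phi_i+pB_i\phi_i-(p/R)\,\mathsf S\Gamma_i^R.$$

Write $\phi,\Phi,\chi$ for the functions at position $(s+1)D$, and $\phi^\circ,\Phi^\circ,\chi^\circ$ for those at $sD$. Drop the subscript of $K_s$. Iterating the recurrences yields
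$$\phi^\circ=K^{(0)}\phi+K^{(1)}1,\qquad\Phi^\circ+V=K^{(0)}\Phi+K^{(1)}\phi+K^{(2)}1,\tag{15}$$
where
$$V=\frac pR\sum_{i=sD+1}^{(s+1)D}Q^{i-sD-1}\,\mathsf S\Gamma_i^R.$$

*Expansion.* Fix $j$, and put $\Delta\phi=\phi(\cdot)-\phi(j)$ and $\Delta\chi=\chi(\cdot)-\chi(j)$. Let
$$\delta(j)=\sqrt p+\max_{0\le k\le L^2}|\Delta\phi(j+k)|,\qquad\delta'(j)=\max_{0\le k\le L^2}|\Delta\chi(j+k)|.$$
Both are at most $N^{-c}$. By Lemma 5(a), $(Ke^{\Delta\phi+\Delta\chi})(j)=1+t_1+t_2$ up to an error $\prec\delta^3+\delta\delta'+\delta'^2$. Here, evaluating at $j$,
$$t_1=K^{(1)}1+K^{(0)}\Delta\phi,\qquad t_2=K^{(2)}1+K^{(1)}\Delta\phi+K^{(0)}\bigl(\tfrac12(\Delta\phi)^2+\Delta\chi\bigr).$$

By (15), $t_1=\phi^\circ-\phi$ and $t_2=\Phi^\circ+V-\phi\phi^\circ+\frac12\phi^2-\chi$. Hence $t_2-\frac12t_1^2=\chi^\circ-\chi+V$. Taking logarithms, we see that $\ln(1+\varrho)=V$ up to an error of the same order. Therefore
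$$\varrho-V\prec V^2+\delta^3+\delta\delta'+\delta'^2.$$
By the size estimates, the sums of these four terms over $I_a$ are respectively
$$\prec p^2\mathcal A_a,\qquad\prec(pR)^{3/2},\qquad\prec p^{3/2}R\sqrt{\mathcal A_a},\qquad\prec p^2R\mathcal A_a.$$
Each of these bounds is at most $p\mathcal A_a/\sqrt R$, because $\mathcal A_a\ge R$ and $pR^2\le1$.

Finally, up to a negligible error, $V$ is an average of the functions $\Gamma_i^R/R=\bar V+\Xi/R$, shifted by at most $L^2+1$. Such a shift changes $\bar V$ by $\prec p/R$. Now (13) completes the proof. □

### A.4 The Two Inequalities

Transposing $K_s$ and replacing $j$ by $m-j$ reverses both the string and the pattern. Let $h_s^*$ be the weights of Section A.3 for the reversed problem, with the same block boundaries. By symmetry, it suffices to prove the first inequality of Lemma 4(b). Its left side equals $\sum W_s(1+\varrho)u^2$.

Put $\lambda_a=\min_{I_a^+}u^2$ and $\lambda_a'=R\sum_{I_a^+}|\nabla u|^2$. By Lemma 7 and the Cauchy–Schwarz inequality, the maximum and the total variation of $W_su^2$ on $I_a$ are at most $C(\lambda_a+\lambda'_a)$. Summation by parts on each $I_a$ gives
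$$\sum W_s(\varrho-\bar V)u^2\prec\sum_a(\lambda_a+\lambda_a')\frac{p\mathcal A_a}{\sqrt R}\le\frac{Cp}{R^{3/2}}\sum_j\mathcal A(j)u(j)^2+\frac{CpR^{3/2}}\theta\|\nabla u\|_2^2.$$
On the other hand, Lemma 6 gives
$$\sum W_s\bar Vu^2\le L^Cp\theta\sum W_su^2-\frac{c\Lambda p}{R^{3/2}}\sum_j\mathcal A(j)u(j)^2.$$

For large $C_2$, the negative term absorbs the term containing $\mathcal A$ in the previous bound. The inequality follows, with $\varepsilon_1\prec p\theta$ and $\varepsilon_2\prec pR^2/\Lambda$. By (4), $\varepsilon_1=o(1/m)$ and $\varepsilon_2=o(L^{-2})$ when $C_2$ is large. □
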